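\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[a4paper,margin=1.2in,footskip=0.25in]{geometry}
\newcommand{\ropt}{r_{opt}}
\begin{document}

\title{Tight Deterministic Query Bounds for Metric Balanced $k$-Center with Constant $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Balanced $k$-center clustering asks for $k$ clusters of small radius whose sizes lie between given bounds. For constant $k$, Ding obtained a deterministic $4$-approximation that reads only $O(n)$ distances of an $n$-point metric. In this paper, we show how far this result can be improved. We determine, up to a constant factor, the number of distances that a deterministic $\rho$-approximation must read, for every constant $k\geq 2$ and every constant ratio $\rho\neq 2$. Ratio $3$ is achievable with $O(n)$ queries and $O(n\log n)$ time. For $2<\rho<3$, the answer depends on where the centers may be placed. If they are arbitrary input points, possibly repeated, it is $\Theta(n^{2-1/(k-1)})$. If each center must belong to its own cluster, it is the same for $k\leq 4$, but jumps to $\Theta(n^2)$ for every $k\geq 5$. The upper bounds for $2<\rho<3$ count queries only; the running times are polynomial. Our lower bounds hold even for clusters of equal size, where random sampling gives ratio $2$ with $O(n)$ queries.
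\end{abstract}

\section{Introduction}

The $k$-center problem is one of the basic models of clustering: we split a set of points into $k$ clusters, and we want every point to be close to the center of its cluster. Many applications also restrict the cluster sizes. For example, when each cluster is sent to its own machine, the loads should be comparable. Such inputs are often too large for all the pairwise distances to be evaluated. It is therefore natural to ask how good a balanced clustering can be found from a small part of the metric.

We study the following two versions of the problem.

\begin{definition}
\label{def-problem}
Let $P$ be a set of $n$ points with a metric $d$, and let $k,L,U$ be positive integers with $L\leq n/k\leq U$. A solution consists of a partition $P_1,\cdots,P_k$ of $P$ with $L\leq |P_j|\leq U$ for all $j$, and centers $c_1,\cdots,c_k$. The goal is to minimize its radius $\max_j\max_{p\in P_j}d(p,c_j)$.
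\begin{itemize}
\item In Metric $k$-BCenter, we require $c_j\in P_j$ for every $j$.
\item In Soft $k$-BCenter, the centers are arbitrary points of $P$ and may coincide.
\end{itemize}
\end{definition}

\begin{definition}
\label{def-query}
An algorithm is given $n,k,L,U$ and learns the metric by adaptive queries, each revealing one distance. It is a $\rho$-approximation if it always outputs a solution whose radius is at most $\rho$ times the optimal radius $\ropt$. The query complexity of ratio $\rho$ is the smallest worst-case number of queries made by a deterministic $\rho$-approximation on instances with at most $n$ points.
\end{definition}

\begin{remark}
Throughout the paper, $k$ and $\rho$ are constants, and the asymptotic notation hides factors depending on them. We may therefore assume that $n$ is large.
\end{remark}

\subsection{The Related Work and Our Main Result}

For ordinary $k$-center, Gonzalez's algorithm~\cite{G85} gives ratio $2$ with $kn$ queries. Constant ratios are known in polynomial time under upper bounds~\cite{KS00}, lower bounds~\cite{APF}, and two-sided bounds~\cite{DHHL} on the cluster sizes.

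Ding~\cite{D17,D18} considered the balanced problem for constant $k$. He showed that some $k$-tuple of Gonzalez's points yields a $4$-approximation, and that the best partition for a given tuple can be found in $O(n\log n)$ time. The resulting algorithm is deterministic, and it is sub-linear in the size of the metric. The definition of Metric $k$-BCenter is from~\cite{D18}; since the tuple may repeat a point, the output is in general a solution of the soft version. An example in~\cite{D18} shows that the factor $4$ is tight for this algorithm in Euclidean space, but it does not limit other algorithms.

Goyal and Jaiswal~\cite{GJ} later obtained ratio $2$ for the soft version in $k^{O(k)}n^{O(1)}$ time, and showed that a smaller ratio in FPT time would imply $\mathrm{FPT}=\mathrm{W}[2]$. Their algorithm reads the whole metric. Xu and Yang~\cite{XY} proved that $\Omega(n^2)$ queries are needed to minimize exactly the diameter of two clusters with prescribed sizes. Their metrics have only the distances $1$ and $2$, so they cannot exclude ratio $2$. We know of no earlier super-linear lower bound for balanced $k$-center with constant $k$ and ratio above $2$.

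Deterministic query lower bounds are known for other clustering problems, including $1$-median~\cite{C16}, $1$-center with outliers~\cite{N18}, dynamic $k$-center~\cite{BEF}, and $k$-median~\cite{CF}. We borrow from this line of work the idea of an adversary that changes its treatment of a point once the point has been queried often.

\textbf{Our main result.} For every constant $k\geq2$, the query complexities are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{|l|c|c|c|}
\hline
 & $1\leq\rho<2$ & $2<\rho<3$ & $\rho\geq 3$\\
\hline
Soft $k$-BCenter & $\Theta(n^2)$ & $\Theta(n^{2-1/(k-1)})$ & $\Theta(n)$\\
Metric $k$-BCenter, $k\leq 4$ & $\Theta(n^2)$ & $\Theta(n^{2-1/(k-1)})$ & $\Theta(n)$\\
Metric $k$-BCenter, $k\geq 5$ & $\Theta(n^2)$ & $\Theta(n^2)$ & $\Theta(n)$\\
\hline
\end{tabular}
\end{center}

Thus the factor $4$ of~\cite{D18} can be lowered to $3$ in metric spaces, with the same running time and with every center in its own cluster (Theorem~\ref{the-three}). For Metric $k$-BCenter with $k\geq5$, no deterministic algorithm with $o(n^2)$ queries does better (Theorem~\ref{the-lb2}). In the remaining cases the factor $3$ can be beaten without reading the whole metric, and we determine the cost with no logarithmic gap (Theorems~\ref{the-lb1} and~\ref{the-two}).

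The lower bounds hide a cluster that mixes distant parts of the metric. Any point of this cluster would be a good center. However, whenever the algorithm examines a candidate thoroughly, the adversary moves it to one of $k-2$ other clusters, whose centers are still undecided. The exponent $2-1/(k-1)$ measures how long these centers can stay undecided. Our matching algorithm shows that no adversary can hold out longer.

The results have two limitations. First, for $k\geq 3$ the algorithm for $2<\rho<3$ runs in polynomial time, but we do not claim that its time matches its number of queries. Second, our lower bounds apply to $\rho=2$, but this algorithm does not, so we leave that ratio open in general.

Section~\ref{sec-lower} proves the lower bounds. Section~\ref{sec-cand} develops the tools for finding candidate centers, and Section~\ref{sec-alg} turns them into clustering algorithms. The lower bounds in the first and last columns of the table are standard, and we include their proofs in the Appendix.

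\section{Lower Bounds for Ratios Below $3$}
\label{sec-lower}

To \emph{expose} a point means to query its distances to all the other points. We assume that the algorithm never repeats a query, and that it exposes its output centers before it stops. This adds at most $kn$ queries.

In both constructions, $L=U$ and $n=kU$, where $U$ is a large multiple of $24k$. Let
\[
h=\frac{U}{8k}.
\]
The \emph{degree} of a point is the number of queries involving it that have been answered so far. A point is \emph{heavy} if its degree is at least $h$. So at most $h$ queries involving a point are answered before it becomes heavy. When we discuss a finished run, these terms refer to the final degrees.

All distances will lie in $\{1,2,3\}$. Such distances form a metric if and only if no triangle has sides $1,1,3$. After the run, we extend the answers to a metric. Being deterministic, the algorithm has the same run and the same output on that metric.

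\subsection{Lower Bound for Both Versions}

Let $k\geq 3$, $m=k-2$, and $D=\lfloor \frac12U^{m/(m+1)}\rfloor$. Since $U$ is large, $D\leq h$. We split $P$ into three sets with
\[
|A|=\tfrac32U,\qquad |B|=(m+\tfrac14)U,\qquad |Y|=\tfrac14U.
\]
The adversary answers as follows.
\begin{itemize}
\item A pair inside $A$ or inside $B$ gets $1$. A pair inside $Y$ gets $2$.
\item A pair $a\in A$, $b\in B$ gets $3$ if $a$ or $b$ is heavy, and $2$ otherwise.
\item A pair $a\in A$, $y\in Y$ gets $3$ if $y$ is heavy, and $2$ otherwise.
\item A pair $b\in B$, $y\in Y$ gets $1$ if $y$ has degree at least $D$, and $2$ otherwise.
\end{itemize}

\begin{lemma}
\label{lem-bad1}
The output has radius $3$, even if repeated centers are allowed.
\end{lemma}
\begin{proof}
Every center is exposed. Hence a center in $A$ has distance less than $3$ to at most $h$ points of $B$, and a center outside $A$ has distance less than $3$ to at most $h$ points of $A$. Suppose the radius is less than $3$. If at most one cluster has its center in $A$, the clusters contain at most $U+kh<|A|$ points of $A$. Otherwise they contain at most $mU+kh<|B|$ points of $B$. Both cases are impossible.
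\qed
\end{proof}

\begin{lemma}
\label{lem-good1}
If at most $hD/2$ queries are made, the answers extend to a metric in which Metric $k$-BCenter has a solution of radius $1$.
\end{lemma}
\begin{proof}
The degrees sum to at most $hD$. So at most $D$ points are heavy, and at most $h<|Y|$ points have degree at least $D$. Pick $c\in Y$ of degree less than $D$. Every query involving $c$ was answered with $2$. Let $E$ consist of the points of $Y$ that are heavy or were queried with $c$. Then $|E|\leq 2D$.

For each $y\in E$, at most $D$ pairs $\{y,b\}$ with $b\in B$ were answered with $2$. A uniformly random $m$-subset of $B$ consists only of such points $b$ with probability at most $(D/|B|)^m$. Moreover,
\[
|E|\,(D/|B|)^m\leq 2D^{m+1}/U^m<1.
\]
Thus there are distinct $b_1,\cdots,b_m\in B$ such that every $y\in E$ has an index $i(y)$ for which the pair $\{y,b_{i(y)}\}$ was either not queried or answered with $1$.

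We now form the clusters. The first cluster $M$ has center $c$. It consists of $Y\setminus E$, of $U/2$ points of $A$, and of $U/2-|Y\setminus E|$ points of $B\setminus\{b_1,\cdots,b_m\}$. We use only points that are not heavy and were not queried with $c$; this excludes at most $2D$ points, so enough remain. The other $U$ points of $A$ form the second cluster, with any member as its center. The remaining $mU$ points lie in $B\cup E$. We split them into $m$ clusters of size $U$, where the $i$-th one contains its center $b_i$ and all $y\in E$ with $i(y)=i$.

An unqueried pair gets distance $1$ if it lies inside $A$, lies inside $B$, or consists of a point and its center. The other unqueried pairs get $2$. The solution then has radius $1$.

It remains to exclude a triangle with $d(a,q)=3$ and $d(a,z)=d(z,q)=1$. By the rules, we may assume $a\in A$ and $q\notin A$, and one of $a,q$ is heavy. Also $q\neq c$. Every pair at distance $1$ between $A$ and its complement contains $c$, which forces $z=c$. But all points at distance $1$ from $c$ lie in $M$, and $M$ has no heavy point.
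\qed
\end{proof}

Since $hD/2-kn=\Omega(n^{2-1/(k-1)})$, the two lemmas give the following theorem.

\begin{theorem}
\label{the-lb1}
Let $k\geq3$ be a constant and $\rho<3$. Every deterministic $\rho$-approximation for Soft $k$-BCenter or Metric $k$-BCenter makes $\Omega(n^{2-1/(k-1)})$ queries, even if $L=U$ and all distances lie in $\{1,2,3\}$.
\end{theorem}

\subsection{Quadratic Lower Bound for Metric $k$-BCenter}

If the centers must be distinct, the adversary can afford to reveal one point that is close to everything, because this point can be used only once. Let $k\geq5$. We split $P$ into three \emph{groups} $G_1=A_1\cup Y$, $G_2=A_2$, and $G_3=A_3$, where $A_1$ and $Y$ are disjoint, $|Y|=U/6$, and
\[
|G_i|=(q_i-\tfrac13)U,\qquad (q_1,q_2,q_3)=(k-3,2,2).
\]
Fix a \emph{hub} $a\in A_1$. The adversary answers as follows.
\begin{itemize}
\item A pair inside some $A_i$ gets $1$, and so does a pair $\{a,y\}$ with $y\in Y$.
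\item A pair $p\in A_i$, $q\in A_j$ with $i\neq j$ gets $3$ if $a\notin\{p,q\}$ and one of $p,q$ is heavy.
\item A pair $y\in Y$, $q\in A_2\cup A_3$ gets $3$ if $y$ is heavy.
\item In all other cases the answer is $2$.
\end{itemize}

\begin{lemma}
\label{lem-bad2}
If the output centers are distinct, the output has radius $3$.
\end{lemma}
\begin{proof}
Suppose the radius is less than $3$. Let $t_i$ be the number of centers in $G_i\setminus\{a\}$, and let $t=t_1+t_2+t_3\in\{k-1,k\}$. The number of points that are not assigned to a non-hub center of their own group is at least
\[
\sum_{i=1}^3\max\{0,(q_i-t_i-\tfrac13)U\}\ \geq\ \tfrac23U\sum_{i=1}^3(q_i-t_i)\ =\ \tfrac23U(k+1-t),
\]
where we used that $q_i-t_i$ is an integer. Apart from the points of $Y\cup\{a\}$, a non-hub center has distance less than $3$ to at most $h$ points outside its group. So at most $|Y|+1+kh=\frac7{24}U+1$ points are assigned to a non-hub center of another group. Consequently, at least
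\[
\tfrac23U(k+1-t)-\tfrac7{24}U-1
\]
points are assigned to the hub. If $t=k$, this number is positive although the hub is not a center. If $t=k-1$, it equals $\frac{25}{24}U-1>U$.
\qed
\end{proof}

\begin{lemma}
\label{lem-good2}
If at most $h^2/2$ queries are made, the answers extend to a metric in which Metric $k$-BCenter has a solution of radius $1$.
\end{lemma}
\begin{proof}
At most $h$ points are heavy, so we can pick two non-heavy points $c,c'\in Y$. We form disjoint clusters $M\ni c$ and $M'\ni c'$ of size $U$, with centers $c$ and $c'$, that together contain $2U/3$ points of each group. Their other members are taken from $A_1\cup A_2\cup A_3$, avoiding the hub, the heavy points, and the points queried with $c$ or $c'$. This is possible since $|A_i|\geq 3U/2$ and we avoid at most $3h+1$ points.

Now $G_i$ has $(q_i-1)U$ points left, and we split them into clusters of size $U$. In $G_1$, we put $a$ and $Y\setminus\{c,c'\}$ into one cluster with center $a$. Each other cluster lies inside some $A_i$ and takes any member as its center. An unqueried pair gets distance $1$ if it falls under the first rule or consists of a point and its center, and it gets $2$ otherwise. The solution has radius $1$.

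To check the triangle inequality, consider the points at distance $1$ from a point $z$. They lie in $G_1$ if $z=a$, in $A_i\cup\{c,c'\}$ if $z\in A_i\setminus\{a\}$, and in $\{a\}\cup M\cup M'$ if $z\in Y$. A pair at distance $3$ meets two groups, contains a heavy point, and avoids $a,c,c'$. Hence none of these sets contains such a pair.
\qed
\end{proof}

\begin{theorem}
\label{the-lb2}
Let $k\geq5$ be a constant and $\rho<3$. Every deterministic $\rho$-approximation for Metric $k$-BCenter makes $\Omega(n^2)$ queries, even if $L=U$ and all distances lie in $\{1,2,3\}$. This remains true if the centers are only required to be distinct.
\end{theorem}

\begin{remark}
Determinism is essential in both theorems. When $L=U$, a sample of $k$ independent uniform points meets all the optimal clusters with probability $k!/k^k$, and then it yields ratio $2$. So $O(n)$ queries give ratio $2$ with any constant success probability below $1$.
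\end{remark}

\section{Finding The Candidate Centers}
\label{sec-cand}

Our algorithms choose their centers among the exposed points. In this section we decide which points to expose. We fix an optimal solution of the version under consideration, with clusters $C_1,\cdots,C_k$ and centers $o_1,\cdots,o_k$. Each $C_j$ has diameter at most $2\ropt$.

\subsection{Candidates for Ratio $3$}

For $Z\subseteq P$, write $Z_i=Z\cap C_i$, and call $C_i$ \emph{rich} if $|Z_i|\geq k$. A point $p\notin Z$ is \emph{attached} to a rich cluster $C_i$ if $d(p,z)\leq2\ropt$ for all $z\in Z_i$. The next lemma combines the farthest-point rule of~\cite{G85} with exhaustive guessing, in the spirit of~\cite{BHI}.

\begin{lemma}
\label{lem-anchor}
In $O(n)$ time we can expose a set $Z^*$ of $O(1)$ points that has a subset $Z$ for which every point of $P\setminus Z$ is attached to a rich cluster.
\end{lemma}
\begin{proof}
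Start with $Z=\emptyset$, and suppose some $p\notin Z$ is not attached to any rich cluster. For each rich $C_i$, pick a point of $Z_i$ at distance more than $2\ropt$ from $p$, and let $R$ be the set of picked points. Add to $Z$ the point of $P\setminus Z$ farthest from $R$. We break ties by a fixed order, and all points tie if $R=\emptyset$.

Since $p$ was a candidate, the new point has distance more than $2\ropt$ from every point of $R$. So it lies in a cluster that was not rich, and the process ends within $k^2$ steps. Each step is determined by a subset $R$ of the current $Z$. We try all $O(1)$ sequences of at most $k^2$ such subsets, and let $Z^*$ consist of all the points obtained.
\qed
\end{proof}

\subsection{Candidates for Ratio $2+\epsilon$}
\label{sec-search}

Let $k\geq3$ and fix $r>0$. Two points are \emph{adjacent} if their distance is at most $r$; in particular, a point is adjacent to itself. They are \emph{far} if their distance exceeds $2r$. Denote by $N(y)$ and $F(y)$ the sets of points adjacent to $y$ and far from $y$, respectively. A set or tuple $T$ \emph{dominates} a set $X$ if every point of $X$ is adjacent to a point of $T$. A point $y$ is \emph{central} if $|F(y)|<n/(2k)$.

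We write $S$ for the set of points exposed so far, initially empty. Our search stops as soon as it reaches one of three outcomes.
\begin{itemize}
\item[\textbf{(A)}] $S$ dominates $P$.
\item[\textbf{(B)}] $S$ contains $k^2$ central points.
\item[\textbf{(C)}] No $k-1$ points of $P$ dominate $S$.
\end{itemize}

The basic step is Algorithm~\ref{alg-probe}, which looks for a point with few neighbors under a given distribution $\mu$. Each failed attempt reveals many adjacent pairs relative to its cost, and so it makes progress toward (A).

\begin{algorithm}[ht]
\caption{\textsc{Probe}$(\mu)$}
\label{alg-probe}
\textbf{Input:} a probability distribution $\mu$ on $P$. The parameter $\eta$ is the same in all calls.

\textbf{State kept between calls:} the set $Y$ of points adjacent to no point of $S$, and for each $y\in P$ a list $\Lambda(y)\subseteq N(y)$, initially empty.
\begin{enumerate}
\item If $|Y|\leq\sqrt n$, expose all points of $Y$ and stop with outcome (A).
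\item If some $x$ lies in $\Lambda(y)$ for more than $\sqrt{|Y|}$ points $y\in Y$, expose $x$ and go to Step 1.
\item Choose $y\in Y$ with $|\Lambda(y)|/n+\mu(\Lambda(y))\leq 2/\sqrt{|Y|}$.
\item Scan the points of $\mathrm{supp}(\mu)\setminus\Lambda(y)$ in non-increasing order of $\mu$. Query each with $y$, and add it to $\Lambda(y)$ if it is adjacent to $y$. If at some moment more than an $\eta/2$ fraction of the points seen in this scan are adjacent to $y$, abort the scan and go to Step 1.
\item Expose $y$ and return it.
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem-probe}
Let $4n^{-1/4}\leq\eta\leq1$.
\textbf{(i)} A call of \textsc{Probe}$(\mu)$ either reaches (A), or returns a point $y$ with $\mu(N(y))\leq\eta$ that is adjacent to no previously exposed point.
\textbf{(ii)} Any $t$ calls whose distributions have supports of size at most $s$ expose $O(\sqrt n+t)$ points and make $O(n^{3/2}/\eta+ns+nt)$ queries in total. Other points may be exposed between the calls.
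\end{lemma}
\begin{proof}
Step 3 is possible by averaging, because when Step 2 does not apply,
\[
\sum_{y\in Y}\Big(\frac{|\Lambda(y)|}{n}+\mu(\Lambda(y))\Big)\leq\sqrt{|Y|}\sum_{x\in P}\Big(\frac1n+\mu(x)\Big)=2\sqrt{|Y|}.
\]
Each call terminates, since Step 2 shrinks $Y$ and an aborted scan enlarges a list.

For (i), the returned point belongs to $Y$ until it is exposed. Before its final scan, $\mu(\Lambda(y))\leq2n^{-1/4}\leq\eta/2$. Let $\mu_1\geq\cdots\geq\mu_l$ be the masses of the points in that scan, and let $\mu_{l+1}=0$. Let $e_i\leq \eta i/2$ be the number of neighbors of $y$ among the first $i$ of these points. The newly found neighbors have mass
\[
\sum_{i=1}^l e_i(\mu_i-\mu_{i+1})\leq\frac\eta2\sum_{i=1}^l i(\mu_i-\mu_{i+1})=\frac\eta2\sum_{i=1}^l\mu_i\leq\frac\eta2.
\]

For (ii), each exposure in Step 2 decreases $\sqrt{|Y|}$ by at least $1/2$. So the calls expose at most $3\sqrt n+t$ points. It remains to count the queries of the scans. The last scan of each point costs at most $s$, which gives $ns$ in total. All other scans are aborted, and each costs at most $2/\eta$ queries per neighbor found. Number the points $y_1,\cdots,y_n$ in reverse order of leaving $Y$, starting with those that never leave. While $y_i\in Y$ we have $|Y|\geq i$. By Step 3, the list of $y_i$ has length at most $2n/\sqrt i$ before its last scan. Hence these other scans find at most $\sum_i2n/\sqrt i\leq4n^{3/2}$ neighbors.
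\qed
\end{proof}

If a call returns a central point, we repeat the call. The returned points are distinct, so after $k^2$ repetitions overall we have reached (B). From now on we may assume that every call returns a point with
\begin{equation}
|F(y)|\geq n/(2k).\label{for-far}
\end{equation}

To reach (C), we must eliminate all $(k-1)$-tuples. The following observation lets us work with $(k-2)$-tuples instead.

\begin{lemma}
\label{lem-kill}
Let $T=(x_1,\cdots,x_{k-1})$ and $w\in S$. Suppose that for each $i$ some $y_i\in S$ is far from $w$ and adjacent to no $x_l$ with $l\neq i$. Then $T$ does not dominate $S$.
\end{lemma}
\begin{proof}
Otherwise $w$ is adjacent to some $x_i$, and $y_i$ must be adjacent to the same $x_i$. This gives $d(w,y_i)\leq2r$, a contradiction.
\qed
\end{proof}

We also use the standard greedy bound for hitting sets. Given $n^{O(1)}$ subsets of $P$, each of size at least $n/(4k)$, some point lies in at least a $1/(4k)$ fraction of them. Repeating this choice gives $O(\log n)$ points that meet all the subsets.

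\begin{lemma}
\label{lem-search}
For every constant $k\geq3$, we can reach (A), (B), or (C) deterministically in polynomial time, with $O(n^{2-1/(k-1)})$ queries and $|S|=O(n^{1-1/(k-1)})$.
\end{lemma}
\begin{proof}
\textbf{The case $k\geq4$.} Let $g=\lceil n^{1/(k-1)}\rceil$ and $\eta=n^{-1/6}$. Split $P$ into $g$ blocks of size at most $\lceil n/g\rceil$. A \emph{box} is a Cartesian product of $k-1$ blocks, and a \emph{face} is a product of $k-2$ blocks. The $g^{k-2}$ faces partition $P^{k-2}$. The faces of a box are obtained by deleting one of its $k-1$ factors.

We work in phases. Let $H$ be the set of tuples in $P^{k-1}$ that dominate $S$ at the start of a phase. It can be computed without new queries. If $H$ is empty, we have (C). Otherwise, let $\nu$ be the distribution on $P^{k-2}$ obtained by deleting a uniformly random entry from a uniformly random tuple of $H$. We consider only the boxes that meet $H$; their faces have positive mass under $\nu$.

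Each face $f$ gets a set $\Gamma(f)\subseteq P$, which is empty at the start of the phase. A box is \emph{open} if the sets of its faces have fewer than $n/(4k)$ points in common. While some box is open, we define $\mu$ by picking one of its $k-1$ faces uniformly, drawing a tuple from $\nu$ conditioned on that face, and taking a uniformly random entry. The support of $\mu$ has size $O(n/g)$. Let $y$ be the point returned by \textsc{Probe}$(\mu)$. Since $\mu(N(y))\leq\eta$, every face $f$ of the box satisfies
\begin{equation}
\nu(\{K\in f\mid K\text{ has an entry adjacent to }y\})\leq k^2\eta\,\nu(f).\label{for-face}
\end{equation}
We add $F(y)$ to $\Gamma(f)$ for every face $f$ of the box. The box was open, so by (\ref{for-far}) the sum $\sum_f|\Gamma(f)|$ grows by at least $n/(4k)$. This sum never exceeds $ng^{k-2}$. Therefore no box is open after at most $4kg^{k-2}$ calls.

We end the phase by exposing a set $W$ of $O(\log n)$ points that contains, for each box, a common point of the sets of its faces. For each face $f$ and each $w\in W\cap\Gamma(f)$, let $y(f,w)$ be a returned point that put $w$ into $\Gamma(f)$. Call $K\in f$ \emph{exceptional} if it has an entry adjacent to $y(f,w)$ for some $w\in W\cap\Gamma(f)$. By (\ref{for-face}), the exceptional tuples have total mass at most $|W|k^2\eta$.

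Suppose that none of the $k-1$ tuples obtained from $T\in H$ by deleting an entry is exceptional. Take $w\in W$ that lies in $\Gamma(f)$ for all faces $f$ of the box containing $T$. Lemma~\ref{lem-kill}, applied with the points $y(f,w)$, shows that $T$ no longer dominates $S$. So the fraction of $H$ that survives the phase is at most $|W|k^3\eta\leq n^{-1/7}$. As $|H|\leq n^{k-1}$, there are at most $7k$ phases.

In total we make $O(g^{k-2})$ calls. By Lemma~\ref{lem-probe}, $|S|=O(\sqrt n+g^{k-2})$, and the number of queries is
\[
O(n^{5/3}+n^2/g+ng^{k-2})=O(n^{2-1/(k-1)}).
\]

\textbf{The case $k=3$.} Here we can only afford a constant $\eta$. Let $\eta=1/4$ and $m=\lceil\sqrt n\rceil$. For $x\in P$, let $\Gamma(x)$ be the union of the sets $F(y)$ over all $y\in S$ not adjacent to $x$. A pair $\{x,x'\}$ of distinct points is \emph{open} if it dominates $S$ and $|\Gamma(x)\cap\Gamma(x')|<n/12$. As $S$ grows, the family of open pairs only shrinks.

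While there are $m$ disjoint open pairs, we call \textsc{Probe} with the uniform distribution on their $2m$ points. At least $m/2$ of these pairs contain no neighbor of the returned point. By (\ref{for-far}), $|\Gamma(x)|+|\Gamma(x')|$ grows by at least $n/12$ for each such pair. Since $\sum_x|\Gamma(x)|\leq n^2$, this stage makes $O(\sqrt n)$ calls.

Next, take a maximal family of disjoint open pairs, and expose the set $V$ of their fewer than $2m$ points. Every open pair meets $V$. Call $x$ \emph{pending} if $\{x,v\}$ is open for some $v\in V$. While there are pending points, we call \textsc{Probe} with the uniform distribution on $m$ of them, or on all of them if fewer remain. The returned point is adjacent to no point of $V$, and to at most a quarter of the chosen points. The other chosen points cease to be pending. So after $O(\sqrt n)$ calls no pair is open.

Finally, we expose $O(\log n)$ points that meet $\Gamma(x)\cap\Gamma(x')$ for every pair still dominating $S$. By Lemma~\ref{lem-kill}, we have reached (C). Lemma~\ref{lem-probe} gives $|S|=O(\sqrt n)$ and $O(n^{3/2})$ queries.
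\qed
\end{proof}

\section{Balanced Clustering Algorithms}
\label{sec-alg}

Given $k$ exposed centers, the balanced partition of smallest radius can be computed in $O(n\log n)$ time without new queries~\cite[Sections 2.1 and 3.1]{D18}. For Metric $k$-BCenter, we place each center in its own cluster and apply this method to the other points with the bounds $L-1$ and $U-1$. Our algorithms try all admissible $k$-tuples of exposed points and return the best solution. Hence we only need to prove that a good solution with exposed centers exists.

\subsection{A $3$-Approximation Algorithm}
\label{sec-three}

Let $Z\subseteq Z^*$ be as in Lemma~\ref{lem-anchor}. We use the following operation. Let $W$ be a cluster disjoint from $Z$, let $x$ be an exposed point of a rich cluster $C_i$, and let $p\in W$ be attached to $C_i$. An \emph{exchange} moves $p$ into $C_i$, moves $x$ into $W$, and makes $x$ the center of $W$. It preserves the cluster sizes.

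We can make exchanges for up to $k-1$ different clusters $W$, as long as the points $x$ are distinct. Indeed, each rich $C_i$ keeps a point of $Z_i$. This point is within $2\ropt$ of all its old and new members, and it serves as the center.

Call $W$ \emph{pure} if all its points are attached to the same rich cluster $C_i$. In this case, an exchange with any unused $x\in Z_i$ gives $W$ radius at most $2\ropt$.

\begin{theorem}
\label{the-three}
For constant $k$, both Metric $k$-BCenter and Soft $k$-BCenter have a deterministic $3$-approximation with $O(n)$ queries and $O(n\log n)$ time, where a query takes unit time. For $k=2$, the ratio is $2$.
\end{theorem}
\begin{proof}
We expose $Z^*$. Every $o_j$ is within $2\ropt$ of a point of $Z$, and that point is within $3\ropt$ of all of $C_j$. This settles the soft version.

For Metric $k$-BCenter, consider each $C_j$ that is disjoint from $Z$. Its center $o_j\in C_j$ is attached to a rich $C_i$. We exchange $o_j$ with an unused point of $Z_i$, which gives radius at most $3\ropt$. Every other cluster takes one of its remaining points of $Z$ as the center.

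If $k=2$, a cluster disjoint from $Z$ is pure in either version, because only the other cluster can be rich. So we obtain radius at most $2\ropt$.
\qed
\end{proof}

\subsection{A $(2+\epsilon)$-Approximation Algorithm}

Suppose that $r\geq\ropt$. We show how the outcomes of Section~\ref{sec-search} lead to radius at most $2r$.

In outcome (C), $S$ meets every optimal cluster, since otherwise the centers of the other $k-1$ clusters would dominate $S$. We take one exposed point of each cluster as its center.

In outcome (A), each $o_j$ is adjacent to a point of $S$, which is within $2r$ of all of $C_j$. This is how Goyal and Jaiswal~\cite{GJ} use a bi-criteria solution, and it suffices for the soft version. The next two lemmas treat the remaining cases.

\begin{lemma}
\label{lem-central}
Suppose $r\geq\ropt$ in either version. In outcome (B), after exposing $O(1)$ more points, there is a solution of radius at most $2r$ in which every center is exposed and belongs to its own cluster.
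\end{lemma}
\begin{proof}
For each of $k^2$ central points $y\in S$, we greedily extend $\{y\}$ to a maximal set $G_y$ of pairwise far points, and expose it. Its points lie in different optimal clusters, so $|G_y|\leq k$.

Some $k$ of these central points, say $y_1,\cdots,y_k$, lie in one optimal cluster. Renumber the clusters so that $G_{y_1}=\{z_1,\cdots,z_t\}$ with $z_1=y_1$ and $z_i\in C_i$. Put $z_j=y_j$ for $j>t$, and let $I=\{1\}\cup\{t+1,\cdots,k\}$. The centers $z_1,\cdots,z_k$ are distinct. Those indexed by $I$ are central and lie in $C_1$.

Let $P'$ consist of the other $n-k$ points, and say that $p\in P'$ \emph{accepts} $j$ if $d(p,z_j)\leq2r$. We want to assign each point of $P'$ to an index that it accepts, with all loads in $[L-1,U-1]$. By Hoffman's circulation theorem~\cite{H60}, this is possible if and only if every $J\subseteq\{1,\cdots,k\}$ satisfies two conditions:
\begin{itemize}
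\item[\textbf{(i)}] at most $|J|(U-1)$ points of $P'$ accept no index outside $J$;
\item[\textbf{(ii)}] at least $|J|(L-1)$ points of $P'$ accept some index in $J$.
\end{itemize}
By the maximality of $G_{y_1}$, every point accepts some index. So both conditions hold when $|J|\in\{0,k\}$. Let $0<|J|<k$, and note that a central point is far from at most $n/k-1$ points.

For (i), if $I\not\subseteq J$, the points in question are all far from one central point, so there are at most $n/k-1\leq U-1$ of them. If $I\subseteq J$, they lie in $\bigcup_{j\in J}C_j$. This union has at most $|J|U$ points, and $|J|$ of them are centers.

For (ii), if $J$ meets $I$, at least $n-k-(n/k-1)=(k-1)(n/k-1)\geq|J|(L-1)$ points accept an index in $J$. Otherwise each $C_j$ with $j\in J$ contains exactly one center, and its other points accept $j$.
\qed
\end{proof}

\begin{lemma}
\label{lem-small}
Consider Metric $k$-BCenter with $k\in\{3,4\}$, and suppose $r\geq\ropt$. In outcome (A), after exposing $O(|S|)$ more points, there is a solution of radius at most $2r$ with exposed centers.
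\end{lemma}
\begin{proof}
We keep the name $S$ for the dominating set, and we expose $Z^*$. For each $x\in S$ and $z\in Z^*$, we also expose one point $b(x,z)\notin Z^*\cup\{x\}$ that is adjacent to $x$ and within $2r$ of $z$, if such a point exists. Call an optimal cluster \emph{hidden} if it still has no exposed point.

If all hidden clusters are pure, the exchanges of Section~\ref{sec-three} finish the proof. So let $C_k$ be hidden and not pure. Then at least two rich clusters, say $C_1$ and $C_2$, each have a point of $C_k$ attached to them. Let $x\in S$ be adjacent to $o_k$; it is within $2r$ of all of $C_k$. If $k=3$, then $x\in C_1\cup C_2$, and one exchange suffices.

Let $k=4$. We first record a simple fact. If $C_1$ and $C_2$ are the only rich clusters, then a cluster $W$ disjoint from $Z$ is pure or has points attached to each of them. So if an unused exposed point of $C_1\cup C_2$ is within $2r$ of all of $W$, an exchange gives $W$ radius at most $2r$. Since $x\notin C_4$ and $S$ dominates $o_3$, one of the following cases occurs.

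\textbf{Case 1:} $x\in C_1\cup C_2$, and either $C_3$ is not hidden or $o_3$ is adjacent to some $x'\in S\setminus\{x\}$. We use $x$ in an exchange for $C_4$. If $C_3$ is not hidden, it takes an exposed member as its center. Otherwise $x'\in C_1\cup C_2$, and the fact above applies to $C_3$ and $x'$.

\textbf{Case 2:} $C_3$ is hidden and $x$ is adjacent to $o_3$; or $x\in C_3$ and $Z_3\subseteq\{x\}$. Then $x$ is within $2r$ of all of $X=C_3\cup C_4$, and only $C_1$ and $C_2$ are rich. Every point of $X\setminus\{x\}$ is attached to one of them, so at least $\lfloor|X|/2\rfloor$ of these points are attached to the same one. We split $X$ again, into a pure cluster of size $\min\{|C_3|,|C_4|\}$ that avoids $x$ and a cluster $W$ of size $\max\{|C_3|,|C_4|\}$. If $x\in W$, it becomes the center of $W$. Otherwise the fact above applies to $W$ and $x$. The pure cluster then gets its center by an exchange.

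\textbf{Case 3:} $x\in C_3$ and there is a point $z\in Z_3\setminus\{x\}$. Suppose first that some exposed $s\in C_3\setminus\{x\}$ is within $2r$ of $o_4$. Then we swap $x$ and $o_4$, and use $s$ and $x$ as the centers of the third and fourth clusters.

Now suppose there is no such $s$. Then $o_3\neq x$, since otherwise $s=z$ would qualify. Also $o_3$ is not exposed, since otherwise $s=o_3$ would qualify. So $o_3$ meets the requirements for $b(x,z)$, and hence $b=b(x,z)$ exists. The point $b\neq x$ is exposed and satisfies $d(b,o_4)\leq d(b,x)+d(x,o_4)\leq2r$. It therefore lies in neither $C_3$ nor $C_4$; say $b\in C_1$. Take $p\in C_4$ attached to $C_1$. We move $x$ into $C_4$, $p$ into $C_1$, and $b$ into $C_3$. The four centers are a point of $Z_1$, a point of $Z_2$, $z$, and $x$.
\qed
\end{proof}

Algorithm~\ref{alg-main} puts these steps together for $k\geq3$.

\begin{algorithm}[ht]
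\caption{$(2+\epsilon)$-Approximation}
\label{alg-main}
\textbf{Input:} $\epsilon>0$, and an instance of Soft $k$-BCenter with $k\geq 3$ or of Metric $k$-BCenter with $k\in\{3,4\}$.
\begin{enumerate}
\item Compute a $3$-approximation by Theorem~\ref{the-three}, and let $R$ be its radius.
\item For each $r=\frac R3(1+\frac\epsilon2)^i$ with integer $0\leq i\leq\lceil\log_{1+\epsilon/2}3\rceil$, do the following.
\begin{enumerate}
\item Run the search of Lemma~\ref{lem-search} from scratch.
\item In outcome (B), expose the points of Lemma~\ref{lem-central}. Skip this $r$ as soon as some $G_y$ exceeds $k$ points.
\item In outcome (A) for Metric $k$-BCenter, expose the points of Lemma~\ref{lem-small}.
\end{enumerate}
\item Return the best solution whose centers are among all the exposed points.
\end{enumerate}
\end{algorithm}

One of the tested values satisfies $\ropt\leq r\leq(1+\epsilon/2)\ropt$, and it yields radius at most $(2+\epsilon)\ropt$. Every tested value costs $O(n^{2-1/(k-1)})$ queries, because Lemma~\ref{lem-search} does not assume $r\geq\ropt$. The case $k=2$ is covered by Theorem~\ref{the-three}. We have thus proved the following theorem.

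\begin{theorem}
\label{the-two}
Let $k\geq2$ and $\epsilon>0$ be constants. Soft $k$-BCenter has a deterministic polynomial-time $(2+\epsilon)$-approximation with $O(n^{2-1/(k-1)})$ queries. The same holds for Metric $k$-BCenter if $k\leq4$.
\end{theorem}

\begin{remark}
Theorem~\ref{the-lb1} (for $k=2$, the Appendix) shows that this number of queries is optimal for $\epsilon<1$. Theorem~\ref{the-lb2} shows that the restriction $k\leq4$ cannot be removed.
\end{remark}

\begin{thebibliography}{99}

\bibitem{APF} G.~Aggarwal, R.~Panigrahy, T.~Feder, D.~Thomas, K.~Kenthapadi, S.~Khuller, and A.~Zhu. Achieving anonymity via clustering. \emph{ACM Transactions on Algorithms}, 6(3), 2010.

\bibitem{BHI} M.~B\u{a}doiu, S.~Har-Peled, and P.~Indyk. Approximate clustering via core-sets. In \emph{STOC}, 2002.

\bibitem{BEF} M.~Bateni, H.~Esfandiari, H.~Fichtenberger, M.~Henzinger, R.~Jayaram, V.~Mirrokni, and A.~Wiese. Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries. arXiv:2303.11843, 2023.

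\bibitem{C16} C.-L.~Chang. Metric $1$-median selection: Query complexity vs.\ approximation ratio. In \emph{COCOON}, 2016.

\bibitem{CF} M.~Costa and E.~Farokhnejad. Deterministic $k$-median clustering in near-optimal time. arXiv:2504.15115, 2025.

\bibitem{D17} H.~Ding. Balanced $k$-center clustering when $k$ is a constant. In \emph{CCCG}, 2017.

\bibitem{D18} H.~Ding. Faster balanced clusterings in high dimension. arXiv:1809.00932, 2018.

\bibitem{DHHL} H.~Ding, L.~Hu, L.~Huang, and J.~Li. Capacitated center problems with two-sided bounds and outliers. In \emph{WADS}, 2017.

\bibitem{G85} T.~F.~Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38:293--306, 1985.

\bibitem{GJ} D.~Goyal and R.~Jaiswal. Tight FPT approximation for constrained $k$-center and $k$-supplier. arXiv:2110.14242, 2021.

\bibitem{H60} A.~J.~Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. In \emph{Proceedings of Symposia in Applied Mathematics}, volume 10, 1960.

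\bibitem{KS00} S.~Khuller and Y.~J.~Sussmann. The capacitated $k$-center problem. \emph{SIAM Journal on Discrete Mathematics}, 13(3):403--418, 2000.

\bibitem{N18} S.~Narayanan. Deterministic $O(1)$-approximation algorithms to $1$-center clustering with outliers. arXiv:1806.07356, 2018.

\bibitem{XY} C.~Xu and M.~Yang. An optimal algorithm for cardinality-constrained diameter partitioning. arXiv:2605.03431, 2026.

\end{thebibliography}

\section{Appendix}

We complete the table with two standard lower bounds. Both hold for either version and every $k\geq2$. Let $L=U$, and split $P$ into $k$ groups of size $U$.

\textbf{Every constant ratio $\rho$ needs $\Omega(n)$ queries.} Let the distances be $1$ inside the groups and $\rho+1$ between them. A $\rho$-approximation must output the groups as its clusters. If it makes fewer than $U/2$ queries, each of the first two groups has a point that occurs in no query. Swapping these two points changes the groups but changes no answer, so the output is wrong on the new instance.

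\textbf{Every ratio $\rho<2$ needs $\Omega(n^2)$ queries.} As in Section~\ref{sec-lower}, assume that the output centers are exposed. The adversary answers $2$ between the groups and $1$ inside them, with one exception. A pair inside the first group gets $2$ if, for one of its endpoints, it is the last unqueried pair inside that group. At the end, unqueried pairs get $1$ inside the groups and $2$ between them.

With $Q$ queries, at most $4Q/(U-1)$ points belong to an exceptional pair. If $Q<U(U-1)/4$, some point of the first group belongs to none, and so $\ropt=1$. A solution of radius $1$ must use the first group as a cluster, with such a point as its center. But every exposed point of that group belongs to an exceptional pair. Hence the output has radius $2$.

All the $O(n^2)$ upper bounds in the table follow by exposing every point.

\end{document}
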